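# Mapping Kernels Between Unordered Trees Beyond Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which unordered trees admit efficient mapping kernels. The *variety* $\beta(T)$ of a tree $T$ is the largest number of non-isomorphic forests obtained by selecting among the child subtrees of one node. We compute the *top-down*, *LCA-preserving segmental*, *LCA-preserving*, *accordant* and *isolated-subtree* mapping kernels between trees $T$ and $U$ with $O(nm\beta(T))$ arithmetic operations, where $n=|T|$ and $m=|U|$.

Our main result is a converse for individual trees. Under the non-uniform exponential time hypothesis, comparing a fixed $T$ with arbitrary second trees requires circuits of size $\beta(T)^{\Omega(1)}/n^{O(1)}$. When the similarity function is part of the input, this holds for every $T$ for the last three kernels, and for every leaf-labeled $T$ for the first two. It also holds for counting label-preserving LCA-preserving mappings, if the second tree may use one extra label. In these settings, and under the same hypothesis, a class of first trees is tractable exactly when its variety is polynomially bounded. Under the strong exponential time hypothesis, and with the similarity in the input, the exponent of $\beta(T)$ in our algorithm is optimal.

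Finally, we prove #P-completeness, already for unlabeled trees, for all seven variations of mappings for which Hirata, Kuboyama and Yoshino left it open.

## 1 Introduction

A *mapping kernel* [14,17] compares two rooted labeled trees by summing a similarity over all Tai mappings [18] of a prescribed kind. For ordered trees, the top-down, LCA-preserving segmental, LCA-preserving, accordant and isolated-subtree mapping kernels take quadratic time [14].

For unordered trees, a sum over bipartite matchings arises at every pair of nodes. Kashima *et al.* [12] and Hamada *et al.* [8] proved #P-completeness for particular kernels, and Roth [16] proved that counting the copies of one tree in another is #P-hard. Efficient kernels have therefore been built from restricted features, such as bifoliate $q$-grams [15] and subpaths [13].

Hirata, Kuboyama and Yoshino [9] restricted the trees instead. They gave the bound $O(nmD^D)$ for the above five kernels, where $n$ and $m$ are the sizes of the trees and $D$ is their maximum degree. Their hardness results need additional conditions on the mappings. They asked whether counting is #P-complete for unbounded degree, for these five variations and for bottom-up and alignable mappings.

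Behind this question lies a broader one: *for which unordered trees can a mapping kernel be computed efficiently?* A #P-completeness proof does not answer it, since it concerns only the trees built in the reduction. In this paper we fix an arbitrary first tree $T$, such as a support vector, allow unlimited preprocessing of it, and bound the cost of comparing it with arbitrary second trees. Curticapean and Marx [7] took a similar one-sided view of counting subgraphs.

The answer depends on sibling multiplicities. If the child subtrees of a node fall into isomorphism classes of sizes $d_1,\dots,d_k$, then the *variety* of the node is $\prod_i(d_i+1)$. The variety $\beta(T)$ is the maximum over all nodes. We first compute the five kernels with $O(nm\beta(T))$ operations. Note that $\beta(T)\le 2^D$, and that the variety can be polynomial even when the degree is linear.

Next, we show that the kernel of $T$ can count the satisfying assignments of sparse formulas with $\Omega(\log\beta(T))$ variables. We prove this in three settings.

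- **(S1)** The kernel is LCA-preserving, accordant or isolated-subtree, $T$ is any tree, and the similarity function is part of the input.
- **(S2)** The kernel is top-down or LCA-preserving segmental, $T$ is any leaf-labeled tree (for example, any unlabeled tree), and the similarity function is part of the input.
- **(S3)** The kernel counts label-preserving LCA-preserving mappings, $T$ is any tree, and the second tree uses the labels of $T$ and one more label.

Under the non-uniform exponential time hypothesis, it follows that in each setting a class of first trees is tractable if and only if its variety is polynomially bounded. No closure or decidability assumption on the class is needed. In (S1) and (S2), the strong exponential time hypothesis also rules out replacing $\beta(T)$ by $\beta(T)^{1-\varepsilon}$ in the running time.

Finally, we answer the question of [9] for all seven variations, using only unlabeled trees. For the five kernels this yields a second dichotomy, for plain counting on classes of unlabeled trees closed under connected subtrees.

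Several ingredients come from elsewhere. The algorithm uses the familiar fact that repeated rows make a permanent easier (*cf.* Barvinok [2]). The encoding of formulas uses Behrend's construction [3], in the way that Abboud *et al.* [1] used it for Subset Sum. Section 5 uses the power-sum and Sidon-set method of Curticapean, Limaye and Srinivasan [6] for monomial symmetric polynomials.

The closest classification known to us, by Bläser *et al.* [4], also concerns those polynomials. They are easy for boundedly many distinct exponents and, given enough variables, VNP-complete for polynomially many. Our bounds concern trees of any height, account for the multiplicities, and leave no intermediate range.

## 2 Preliminaries

All trees are rooted, labeled and unordered, and isomorphisms preserve labels. The alphabet is finite but may depend on the input. We write $u<v$ if $v$ is a proper ancestor of $u$, and $u\sqcup v$ for the least common ancestor (LCA). The parent, children and label of $u$ are $par(u)$, $ch(u)$ and $l(u)$. The complete subtree rooted at $u$ is $T[u]$. The tree with root label $a$ and child forest $F$ is $a(F)$.

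A tree is *leaf-labeled* if every node with a child has the same label $*$. Its leaves may have any labels, including $*$.

**Definition 1 (Diversity and Variety).** Suppose that the child subtrees of $u$ consist of $d_i\ge1$ copies of $R_i$ for $1\le i\le k$, where the $R_i$ are pairwise non-isomorphic. The *diversity* of $u$ is $k$, and its *variety* is $\beta(u)=\prod_i(d_i+1)$. We put $\beta(T)=\max_{u\in T}\beta(u)$.

We use the following *cancellation property*: if replacing one complete subtree $S$ of a tree by $S'$ gives an isomorphic tree, then $S\cong S'$. To see this, cancel the common child subtrees of the two roots and use induction on the depth of $S$.

We write $[z^e]f$ for the coefficient of $z^e=\prod_i z_i^{e_i}$ in $f$, and $(x)_j$ for $x(x-1)\cdots(x-j+1)$. Logarithms of numbers are to base 2. By *Chinese remaindering* we mean recovering an integer of polynomial length from its residues modulo polynomially bounded primes. We may always avoid the primes below a given polynomial bound, and those dividing a given nonzero integer of polynomial length. Hardness for #P is under polynomial-time Turing reductions.

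A *$(w,\Delta)$-formula* is a CNF formula whose clauses have at most $w$ literals and whose variables each occur in at most $\Delta$ clauses. The *sparsification lemma* [11] gives, for all $w$ and $\eta>0$, a number $\Delta$ with the following property. Every $w$-CNF formula with $N$ variables can be written as a disjunction of at most $2^{\eta N}$ $(w,\Delta)$-formulas on the same variables, in time $2^{\eta N}N^{O(1)}$.

We use two standard hypotheses [10,11], the first in its sparse form.

- *Non-uniform ETH:* there are $\Delta$ and $\eta>0$ such that, for all large $N$, satisfiability of $(3,\Delta)$-formulas with $N$ variables requires Boolean circuits of size $2^{\eta N}$.
- *SETH:* there is no $\eta>0$ such that, for every $w$, satisfiability of $w$-CNF formulas with $N$ variables is decidable in time $O(2^{(1-\eta)N})$.

## 3 Mapping

**Definition 2 (Tai Mapping [18]).** A set $M\subseteq V(T)\times V(U)$ is a *mapping* if all $(u_1,v_1),(u_2,v_2)\in M$ satisfy $u_1=u_2\iff v_1=v_2$ and $u_1\le u_2\iff v_1\le v_2$.

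**Definition 3 (Variations of Tai Mapping, *cf.* [9,14]).** Let $(u_i,v_i)$ range over a mapping $M$. We call $M$:

1. *top-down* (Top) if every $(u_1,v_1)$ is the pair of roots or satisfies $(par(u_1),par(v_1))\in M$;
2. *LCA-preserving segmental* (LcaSg) if it is top-down between some $T[u]$ and $U[v]$;
3. *LCA-preserving* (Lca) if $(u_1\sqcup u_2,v_1\sqcup v_2)\in M$;
4. *accordant* (Acc) if $u_1\sqcup u_2=u_1\sqcup u_3\iff v_1\sqcup v_2=v_1\sqcup v_3$;
5. *isolated-subtree* (Ilst) if $u_3<u_1\sqcup u_2\iff v_3<v_1\sqcup v_2$;
6. *alignable* (Aln) if $u_1\sqcup u_2<u_1\sqcup u_3$ implies $v_2\sqcup v_3=v_1\sqcup v_3$;
7. *bottom-up* (Bot) if it maps all of $T[u_1]$ onto $U[v_1]$.

**Proposition 1 (*cf.* [9,14]).** *We have* $\mathrm{Top}\subseteq\mathrm{LcaSg}\subseteq\mathrm{Lca}\subseteq\mathrm{Acc}\subseteq\mathrm{Ilst}$ *and* $\mathrm{Acc}\subseteq\mathrm{Aln}$.

We call the first five classes the *five variations*. The *apex* of a nonempty mapping is the pair formed by the LCA of its domain and the LCA of its range.

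Fix a variation $\mathtt A$. To form a *bundle of width $j$* at $(u,v)$, choose a matching of size $j$ between $ch(u)$ and $ch(v)$. For each matched pair $(u',v')$, choose a nonempty $\mathtt A$-mapping between $T[u']$ and $U[v']$, and take the union.

**Lemma 1.** *For* $\mathtt A\in\{\mathrm{Lca},\mathrm{Acc},\mathrm{Ilst}\}$*, the* $\mathtt A$*-mappings with apex $(u,v)$ are exactly the following.*

1. *The bundles of width at least 2 at $(u,v)$, provided that* $\mathtt A\ne\mathrm{Lca}$.
2. *The sets $\{(u,v)\}\cup M'$. For* Lca *and* Acc*, $M'$ is a bundle at $(u,v)$ of any width $j\ge0$. For* Ilst*, $M'$ is any* Ilst*-mapping between the proper descendants of $u$ and those of $v$.*

*Proof.* If $u$ or $v$ is mapped, then the ancestor condition forces $(u,v)\in M$.

Suppose that neither is mapped. Then $M$ meets at least two child subtrees on each side. Two mapped nodes lie in the same child subtree exactly when some mapped node is not a proper descendant of their LCA. The Ilst condition preserves this property, so $M$ is a bundle of width at least 2. It is not LCA-preserving.

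Suppose that $(u,v)\in M$. Two other mapped nodes $u_1,u_2$ lie in different child subtrees exactly when $u_1\sqcup u_2=u_1\sqcup u$. So the rest of $M$ is a bundle if $M$ is accordant. For Ilst, every instance of the condition that involves $(u,v)$ holds automatically.

Conversely, consider a bundle, with or without $(u,v)$ as listed. The defining condition holds for pairs within one matched pair of child subtrees. In every other instance, its two sides are determined by which child subtrees contain the nodes and by the ancestor condition, so they agree. For Lca, nodes in different child subtrees have the LCAs $(u,v)\in M$. $\square$

## 4 Mapping Kernels

Let $\sigma$ be a similarity function on labels, and write $\sigma(u,v)$ for $\sigma(l(u),l(v))$. The mapping kernel of a variation $\mathtt A$ is
$$\mathcal K_{\mathtt A}(T,U)=\sum_{M}\ \prod_{(u,v)\in M}\sigma(u,v),$$
where $M$ ranges over all $\mathtt A$-mappings, including the empty one. Throughout, $n=|T|$ and $m=|U|$. In (S1) and (S2), $\sigma$ is given as a table of positive integers in binary. In (S3), it is 1 on equal labels and 0 otherwise.

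### 4.1 Mapping Kernels for Trees of Small Variety

**Theorem 1.** *For each of the five variations, after grouping the subtrees of $T$ by isomorphism, $\mathcal K_{\mathtt A}(T,U)$ can be computed with $O(nm\beta(T))$ arithmetic operations. For integer $\sigma$, all numbers have polynomial length.*

*Proof.* Let $\kappa(u,v)$ be the total similarity of the nonempty $\mathtt A$-mappings between $T[u]$ and $U[v]$. Let $b_j(u,v)$ be the total similarity of the bundles of width $j$. Put $b=\sum_{j\ge0}b_j$ and $\nu=b-1-b_1$.

For Top we have $\kappa(u,v)=\sigma(u,v)b(u,v)$. With these values,
$$\mathcal K_{\rm LcaSg}(T,U)=1+\sum_{u\in T}\sum_{v\in U}\kappa(u,v). \tag{1}$$
For the other three variations, let $\tau(u,v)$ be the total similarity of the mappings with apex $(u,v)$. Then
$$\kappa(u,v)=\sum_{v'\in ch(v)}\kappa(u,v')+\sum_{u'\le u}\tau(u',v). \tag{2}$$
Omitting the arguments $(u,v)$, Lemma 1 gives
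$$\tau_{\rm Lca}=\sigma b,\qquad \tau_{\rm Acc}=\sigma b+\nu,\qquad
\tau_{\rm Ilst}=\sigma\Big(b+\sum_{u'<u}\nu(u',v)+\sum_{v'<v}\nu(u,v')\Big)+\nu. \tag{3}$$
For the last formula, classify a nonempty $M'$ by its apex $(u',v')$. The cases with $u'<u$ and $v'<v$ contribute $b_1$ in total. In each other case the apex is unmapped, and the contribution is $\nu(u',v')$.

It remains to compute $b$. Let $u_1,\dots,u_k$ represent the classes of children of $u$, with multiplicities $d_i$. Choosing first the children of $v$ assigned to each class gives
$$b(u,v)=\sum_{0\le e_i\le d_i}\Big(\prod_i(d_i)_{e_i}\Big)\,[z^e]\prod_{v'\in ch(v)}\Big(1+\sum_i\kappa(u_i,v')z_i\Big).$$
We store only the $\beta(u)$ coefficients with all $e_i\le d_i$, so each factor costs $O(k\beta(u))$ operations. Since $k\le|ch(u)|$, the total over all pairs is $O(nm\beta(T))$. The values $b_1$ and the sums over descendants take $O(nm)$ operations, accumulated from the leaves upward. Every number is a sum of at most $2^{O(nm)}$ products of at most $n$ values of $\sigma$. $\square$

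### 4.2 Mapping Kernels for Trees of Large Variety

Fix a node $u\in T$, with $R_i$ and $d_i$ as in Definition 1, and put $d=\sum_i d_i$. For a matrix $X$ with $k$ rows and any number of columns, define
$$P(X)=[z_1^{d_1}\cdots z_k^{d_k}]\prod_j\Big(1+\sum_i X_{ij}z_i\Big).$$
We show that the kernel evaluates $P$, and that $P$ counts satisfying assignments. The difficulty in the first step is that $T$ cannot be changed. The node $u$ may lie deep in $T$, and the trees $R_i$ may share all their labels and contain one another.

A *weighted tree* $W$ has an integer weight $\sigma(a,v)$ for every label $a$ of $T$ and every node $v\in W$. Let $f_S(W)$ be the total similarity of the top-down mappings into $W$ that are defined on all of $S$. If $S$ has child subtrees $S_1,\dots,S_g$ with $g\ge1$, put $\pi_S=\prod_i f_{S_i}$.

Let $W$ have a root with weights $\rho_a$ and, as child subtrees, $\mu_t$ copies of $W_t$ for $t=1,\dots,r$. If $S$ is a single node labeled $a$, then $f_S(W)=\rho_a$. If $S$ is leaf-labeled and has $g\ge1$ child subtrees, $\alpha_{S'}$ of them isomorphic to $S'$, then
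$$\begin{aligned}
f_S(W)&=\rho_*\Big(\prod_{S'}\alpha_{S'}!\Big)[z^\alpha]\prod_t\Big(1+\sum_{S'}f_{S'}(W_t)z_{S'}\Big)^{\mu_t}\\
&=\rho_*(-1)^{g-1}(g-1)!\sum_t\mu_t\,\pi_S(W_t)+(\text{terms of degree}\ge2\text{ in }\mu).
\end{aligned}\tag{4}$$
This is a polynomial in $\mu$. The second line follows by writing each power as $\exp(\mu_t\ln(\cdot))$.

**Lemma 2.** *Let $S_1,\dots,S_r$ be pairwise non-isomorphic leaf-labeled trees, each with between 2 and $n$ nodes. There are weighted trees $W_1,\dots,W_r$, with at most $n$ nodes and weights in $\{0,\dots,n\}$, such that the matrix $(\pi_{S_i}(W_t))$ is invertible.*

*Proof.* We first show that, for every finite family of pairwise non-isomorphic leaf-labeled trees, the functions $f_S$ are algebraically independent. We use induction on the maximum height. For single nodes they are the independent weights $\rho_a$.

In general, a member with children is determined by its multiset of child subtrees. Hence the functions $\pi_S$ of these members are distinct monomials in functions that are algebraically independent by induction. They are therefore linearly independent, and we can choose trees $W_t$ that make $(\pi_S(W_t))$ invertible.

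Now regard all the $f_S(W)$ as polynomials in $\rho$ and $\mu$. By (4), their Jacobian has full row rank at $\rho=(1,\dots,1)$, $\mu=0$. So these polynomials are algebraically independent. A relation among the functions would hold at all nonnegative integer points $(\rho,\mu)$, and hence identically. This completes the induction.

In particular, every nontrivial linear combination of the $\pi_{S_i}$ is nonzero on some $W$. As a polynomial in the weights of $W$, it has degree at most $n$. Any one of its monomials involves at most $n$ nodes, and these are closed under taking parents. Deleting all other nodes preserves that monomial. The resulting nonzero polynomial is nonzero at some weights in $\{0,\dots,n\}$. Thus the $\pi_{S_i}$ remain linearly independent on the small weighted trees in the statement. $\square$

Below, *advice* means a string of $n^{O(1)}$ bits that depends only on $T$ and $u$.

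**Lemma 3.** *In each of* (S1)–(S3)*, $P(X)$ can be computed for integer matrices $X$ in time polynomial in $n$ and the length of $X$, using advice and an oracle for $\mathcal K_{\mathtt A}(T,\cdot)$. No advice is needed in* (S1)*, or in* (S2) *if all children of $u$ are leaves.*

*Proof.* We may assume $d\ge2$, since otherwise $P$ is trivial.

*Isolating $u$ in* (S1) *and* (S2). Give every node of $U$ a fresh label, so that its weights can be chosen freely. The kernel has degree at most $n$ in the weights. Adding a common integer to all weights and interpolating removes the restriction to positive weights. By further interpolation, we may use weights that are polynomials in four indeterminates, and extract a coefficient.

Let $T^-$ be $T$ without the proper descendants of $u$. Form $U$ from a copy of $T^-$ by attaching a weighted forest $F$ below $u$. Some roots in $F$ may be declared *blank*; all their weights are zero. The *level* of a node is its number of non-blank proper ancestors.

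A node of $T^-$ receives weight $r$ for its original label and 0 for every other label. Then multiply each weight at each node $v\in U$ by $s\,t^{level(v)}$, and extract the coefficient of
$$s^n\,t^{\sum_{w\in T}depth(w)}\,r^{|T^-|}.$$

Consider a mapping that contributes. By the exponent of $s$, it is defined on all of $T$. It avoids blank nodes, so the level of the image of $w$ is at least $depth(w)$. The exponent of $t$ forces equality for every $w$. Thus the roots are matched, and the parent of $w$ is sent to the nearest non-blank proper ancestor of the image of $w$.

By the exponent of $r$, the mapping covers $T^-$ and preserves its original labels. Let $u'$ be the node sent to $u$. Exactly the proper descendants of $u'$ are sent into $F$. Hence replacing $T[u]$ by $T[u']$ gives a tree isomorphic to $T$, and $T[u']\cong T[u]$ by cancellation.

The mapping therefore has two parts. Its outer part, onto $T^-$, has a positive number of choices that does not depend on $F$. Its inner part places $d_i$ copies of each $R_i$ into $F$.

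*Setting* (S1). For each column $j$, let $F$ contain a tree $B_j$ with a blank root and one copy of each $R_i$ below it. A node in such a copy has weight 1 for its original label and 0 for the others. At the root of the copy of $R_i$ in $B_j$, multiply the weights by $X_{ij}y^{|R_i|}$. Extract also the coefficient of $y^{\sum_i d_i|R_i|}$.

Each child subtree of $u'$ is sent, root to root, into its own copy, which is at least as large. By the exponent of $y$, all these maps are isomorphisms. There are three cases.

- The children use pairwise different trees $B_j$. Then the mapping is LCA-preserving.
- Two children use the same $B_j$ and a third uses another. Then the Ilst condition fails.
- All children use the same $B_j$, which requires all $d_i=1$. Then the mapping is isolated-subtree but not accordant.

Hence the extracted value is
$$\gamma\Big(P(X)+\chi\sum_j\prod_iX_{ij}\Big),$$
where $\gamma>0$ does not depend on $X$. Here $\chi=1$ if $\mathtt A=\mathrm{Ilst}$ and all $d_i=1$, and $\chi=0$ otherwise. We find $\gamma$ from the all-ones matrix with $d$ columns, for which $P=d!/\prod_i d_i!$. This gives $P(X)$.

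*Setting* (S2). We use no blank nodes, so every contributing mapping is top-down. For any weighted forest $F=[F_1,F_2,\dots]$, the extracted value is a fixed positive multiple of $P(E)$, where $E_{ij}=f_{R_i}(F_j)$. The multiplier is found by taking $F$ to be the child forest of $u$ with 0/1 weights indicating its labels. In that case $P(E)=\prod_i|\mathrm{Aut}(R_i)|^{d_i}$, which is computable in polynomial time. It remains to simulate $X$ by $E$.

By adding a common integer to the entries and interpolating, we may assume that $X$ has no zero entry. Apply Lemma 2 to those $R_i$ that have children. The advice consists of the trees $W_t$ and the invertible matrix.

Construct $F_j$ as in (4). Set $\rho_a=X_{ij}$ if $R_i$ is the single node labeled $a$, and set all other root weights to 1. In particular $\rho_*\ne0$. Solving linear systems, we find an integer $\Lambda\neq0$ and integer vectors $\mu^{(j)}$ for which the linear term of (4) is $\Lambda X_{ij}$ whenever $R_i$ has children. With the formal multiplicities $\lambda\mu^{(j)}$, we obtain
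$$E_{ij}=\begin{cases}X_{ij}&\text{if }|R_i|=1,\\ \lambda\Lambda X_{ij}+O(\lambda^2)&\text{otherwise.}\end{cases}$$
The polynomial $P$ is homogeneous of degree $d_i$ in row $i$. So $[\lambda^{d'}]P(E)=\Lambda^{d'}P(X)$, where $d'=\sum_{|R_i|>1}d_i$.

Since $P(E)$ has degree at most $n$ in $\lambda$, it suffices to evaluate it for $\lambda=0,\dots,n$. The multiplicities may be negative or very large. However, (4) is an integer combination of products of binomial coefficients $\binom{\mu_t}{e}$ with $e\le n$. Modulo a prime $q>n$, these depend only on $\mu_t\bmod q$. We may therefore replace the multiplicities by their residues, which gives trees of polynomial size. Chinese remaindering recovers $P(E)$.

*Setting* (S3). Let $\#$ be the extra label. To *erase* a node is to relabel it $\#$. Let $\mathcal S$ be the set of isomorphism classes of complete subtrees of $T$. For a tree $W$, define the vector $x(W)$ by $x_S(W)=\mathcal K_{\rm Lca}(S,W)-1$ for $S\in\mathcal S$.

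We use a standard triangularity argument (*cf.* [5]). For a function $\Phi$ on trees, put
$$\partial_S\Phi=\sum_{Y\subseteq V(S)}(-1)^{|Y|}\,\Phi(S\text{ with }Y\text{ erased}).$$
By inclusion–exclusion, $\partial_Sx_{S'}$ counts the label-preserving Lca-mappings from $S'$ that cover $S$. It is positive if $S'\cong S$. It is zero for every other $S'$ with $|S'|\le|S|$.

It follows that the vectors $x(W)$ with $|W|\le n$ span $\mathbf Q^{\mathcal S}$. We put a basis and its trees into the advice. By (2) and (3),
$$x(\#(W_1,\dots,W_p))=\sum_jx(W_j).$$
So, modulo any polynomially bounded prime not dividing the determinant of the basis, every vector is $x(B)$ for a tree $B$ of polynomial size.

Let $C[W]$ be $T$ with $T[u]$ replaced by $W$. For a set $Y$ of nodes outside $T[u]$, let $C_Y[W]$ be the same tree with $Y$ erased. By (2) and (3), $\mathcal K_{\rm Lca}(T,C_Y[W])$ is an affine function of $x(W)$, with integer coefficients of polynomial length. Hence
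$$\Psi(W):=\sum_Y(-1)^{|Y|}\mathcal K_{\rm Lca}(T,C_Y[W])=\xi_0+\sum_{S\in\mathcal S}\xi_Sx_S(W)$$
for integers $\xi_0,\xi_S$ of polynomial length. These affine functions lie in a space of dimension at most $n+1$. So $\Psi$ is a rational combination of at most $n+1$ of its summands. By Cramer's rule, this combination fits into the advice. Thus the oracle evaluates $\Psi$.

The number $\partial_S\Psi$ counts the mappings from $T$ that cover $C[S]$. For $|S|\ge|T[u]|$, cancellation shows that it is nonzero exactly when $S\cong T[u]$. Downward induction on $|S|$ now gives $\xi_{T[u]}\ne0$, and $\xi_S=0$ for every other $S$ with $|S|\ge|T[u]|$. We add $\xi_{T[u]}$ to the advice.

Work modulo a prime $q>n$ that divides neither the determinant, nor the denominators of the combination, nor $\xi_{T[u]}$. For $s\in\mathbf F_q$, choose $B_j$ with $x_{R_i}(B_j)=X_{ij}s^{|R_i|}$ and all other coordinates zero. Let $W=l(u)(B_1,B_2,\dots)$.

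Consider $x_S(W)$ as a polynomial in $s$, using (2). The first sum has degree at most $\max_i|R_i|\le|T[u]|-2$. The term $\tau(u',v)$ has degree at most $|S[u']|-1$. Therefore
$$[s^{|T[u]|-1}]\,\Psi(W)=\xi_{T[u]}\Big(\prod_i d_i!\Big)P(X).$$
Interpolation and Chinese remaindering give $P(X)$. $\square$

**Lemma 4.** *Fix $w$. Let $Q_1,\dots,Q_r$ be explicitly given polynomials with coefficients in $\{0,1\}$, each involving at most $w$ of the variables $z_1,\dots,z_k$. Then $[z_1^{d_1}\cdots z_k^{d_k}]\prod_tQ_t$ can be computed with an oracle for $P$, in time polynomial in $d$ and the input length.*

*Proof.* By Chinese remaindering, we may work modulo a prime $q>d+r+2$. Replace every $Q_t$ by $s+Q_t$ for $s=1,\dots,r+1$, and interpolate at $s=0$. The constant terms are now nonzero, so we may normalize them to 1.

Discard all monomials of total degree above $d$. Since $q>d$, the formal logarithm is then an isomorphism from the multiplicative group of polynomials with constant term 1 to the additive group of polynomials with constant term 0.

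In $w$ variables, the latter space is spanned by the elements $\ln(1+a\cdot z)$ with $a\in\{0,\dots,d\}^w$. Indeed, a linear functional $\ell$ takes the value
$$\sum_{1\le|e|\le d}\ell(z^e)\,\frac{(-1)^{|e|-1}(|e|-1)!}{e_1!\cdots e_w!}\,a^e$$
on such an element. If this polynomial in $a$ vanishes on the whole grid, then all $\ell(z^e)$ vanish.

Solving a linear system therefore writes each normalized factor as $\prod_a(1+a\cdot z)^{\mu_a}$ with $0\le\mu_a<q$. Take the coefficient vectors of all these linear factors, with repetitions, as the columns of $X$. There are at most $rq(d+1)^w$ columns, and $P(X)$ is the required coefficient modulo $q$. $\square$

**Theorem 2.** *For all $w$, $\Delta$ and $0<\varepsilon<1$, there is a constant $C$ such that the following holds in each of* (S1)–(S3)*. Let $u\in T$ have diversity $k$. The satisfying assignments of any $(w,\Delta)$-formula with*
$$N\le\max\{\,k/\Delta,\ (1-\varepsilon)\log\beta(u)-Ck\,\}$$
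*variables can be counted in time $n^{O(1)}$, using an oracle for $\mathcal K_{\mathtt A}(T,\cdot)$ and the advice of Lemma 3. The exponent depends only on $w$, $\Delta$ and $\varepsilon$.*

*Proof.* We may assume that every variable occurs and that no clause is empty. By Lemmas 3 and 4, it suffices to express the count as a coefficient of a product as in Lemma 4, with at most $\max\{w,\Delta\}$ variables in each factor.

*Case 1: $N\le k/\Delta$.* Assign a different indeterminate $z_{p,c}\in\{z_1,\dots,z_k\}$ to each pair of a variable $p$ and a clause $c$ containing it. Take the following factors:

- for each variable $p$, the factor $1+\prod_cz_{p,c}$, whose second term stands for *true*;
- for each clause $c$, the sum of $\prod_{p\text{ false}}z_{p,c}$ over the assignments to its variables that satisfy it;
- the factor $z_i^{d_i-1}$ for each assigned $z_i$, and $z_i^{d_i}$ for each other $z_i$.

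A choice of terms gives the target monomial exactly when the choices for the clauses agree with those for the variables.

*Case 2: $N\le(1-\varepsilon)\log\beta(u)-Ck$.* Put $h=\lceil3/\varepsilon\rceil$. Consider a group of $g\ge1$ variables that meets $r$ clauses, so that $1\le r\le\Delta g$. Put $Y=2^{\lceil g/h\rceil}$, and view an assignment to the group as a vector $y\in\{0,\dots,Y-1\}^h$. Encode it by
$$\langle y\rangle=\sum_{j=1}^h y_j(rY)^{j-1}+\|y\|^2(rY)^h .$$
Adding $r$ codes produces no carry from the first $h$ digits. So $\sum_{t=1}^r\langle y^{(t)}\rangle=r\langle y\rangle$ implies both $\sum_ty^{(t)}=ry$ and $\sum_t\|y^{(t)}\|^2=r\|y\|^2$. These give $\sum_t\|y^{(t)}-y\|^2=0$. Hence
$$\sum_{t=1}^r\langle y^{(t)}\rangle=r\langle y\rangle\iff y^{(1)}=\dots=y^{(r)}=y. \tag{5}$$
Moreover, for a constant $C_0=C_0(\varepsilon,\Delta)\ge0$,
$$r\langle y\rangle\le h\,r^{h+1}Y^{h+2}\le2^{(1+\varepsilon)g+C_0}.$$
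This is at most $d_i$ whenever $g\le(1-\varepsilon)\log(d_i+1)-C_0-1$.

Put $C=C_0+2$. By the bound on $N$, the variables can be split into $k$ groups such that the $i$-th group is empty or satisfies this inequality. Let the $i$-th group meet $r_i$ clauses. Take the following factors:

- for each nonempty group $i$, the factor $\sum_yz_i^{\,d_i-r_i\langle y\rangle}$, where $y$ ranges over its assignments;
- for each empty group $i$, the factor $z_i^{d_i}$;
- for each clause, the sum of $\prod_iz_i^{\langle y^{(i)}\rangle}$ over the assignments $(y^{(i)})$ to the groups that it meets which satisfy it.

Each factor has at most $n^w$ terms. By (5), the choices of terms giving the target monomial correspond bijectively to the satisfying assignments. $\square$

**Corollary 1.** *Assume non-uniform ETH. There are constants $\delta,c>0$ such that the following hold in each of* (S1)–(S3)*, with the second tree otherwise unrestricted.*

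1. *For every tree $T$ allowed in the setting with $n\ge2$, every circuit computing $\mathcal K_{\mathtt A}(T,\cdot)$ on all inputs of at most $n^c$ bits has size at least $\beta(T)^\delta/n^c$.*
2. *For every class $\mathcal T$ of such trees, the kernel with first tree in $\mathcal T$ is computable in polynomial time if and only if $\beta(T)\le|T|^{O(1)}$ on $\mathcal T$.*

*Proof.* Choose $u$ with $\beta(u)=\beta(T)$, and apply Theorem 2 with $w=3$ and $\varepsilon=1/2$. If $k\ge\log\beta(T)/(4C)$, then the first bound is at least $\log\beta(T)/(4C\Delta)$. Otherwise the second is at least $\log\beta(T)/4$. So we may take $N=\lfloor\delta'\log\beta(T)\rfloor$ for a constant $\delta'>0$.

Hardwire $T$ and the advice. A circuit of size $s$ for the kernel then gives a circuit of size $s\,n^{O(1)}$ for satisfiability of $(3,\Delta)$-formulas with $N$ variables. This proves statement 1 for large $N$. If $N$ is bounded, then so is $\beta(T)$, and it suffices to enlarge $c$.

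A polynomial-time algorithm gives circuits of size $n^{O(1)}$, so statement 1 bounds $\beta(T)$ by a polynomial. The converse is Theorem 1. $\square$

**Corollary 2.** *Assume SETH, and let $0<\varepsilon<1$. When the similarity function is part of the input, none of the five kernels is computable in time $\beta(T)^{1-\varepsilon}$ times a polynomial in the input length, even if $T$ has height one.*

*Proof.* Suppose that such an algorithm exists, and put $\eta=\varepsilon/4$. Sparsify a $w$-CNF formula with $N$ variables into at most $2^{\eta N}$ $(w,\Delta)$-formulas. Let $C$ be the constant of Theorem 2 for $w,\Delta,\eta$.

For a constant $k$, let $T$ be a root with $2^g$ leaves of each of $k$ labels, where $g=\lceil(N/k+C)/(1-\eta)\rceil$. Theorem 2 applies without advice, and $\beta(T)=O(2^{N/(1-\eta)})$. So each sparse formula is solved in time $\beta(T)^{1-\varepsilon}n^{c'}$, where $c'$ does not depend on $k$.

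Choose $k$ so large that $n^{c'}=O(2^{\eta N})$. Since $(1-\varepsilon)/(1-\eta)\le1-3\eta$, the total time is $2^{(1-\eta)N}N^{O(1)}$ for every $w$. This contradicts SETH. $\square$

## 5 #P-Completeness for Unlabeled Trees

In this section all trees are unlabeled and $\sigma=1$, so a kernel is the number of mappings. All these counting problems belong to #P. For positive integers $a_1,\dots,a_g$, put
$$M_a(x_1,\dots,x_p)=\sum_{\varphi}\prod_ix_{\varphi(i)}^{a_i},$$
where $\varphi$ ranges over the injections from $\{1,\dots,g\}$ to $\{1,\dots,p\}$. The next lemma is a Boolean version of the method of [6]. We include its proof because we need the arguments in unary.

**Lemma 5 (*cf.* [4,6]).** *Evaluating $M_a(x)$ is #P-hard for positive integers $a_i,x_j$ given in unary, even if $p\ge g\ge2$ and all $a_i\ge2$.*

*Proof.* Counting the perfect matchings of a bipartite graph $G$ with $r$ vertices on each side is #P-hard [19]. Put $R=(r+1)^2$. Give left vertex $i$ the exponent $2R+i$, and right vertex $j$ the exponent $3R+(r+1)j$. A set of exponents has its sum strictly between $5R$ and $6R$ exactly when it consists of one from each side. Such a sum determines the pair.

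Let $L=\sum_ia_i$ and $p_s=\sum_jx_j^s$. Möbius inversion over the partitions $\Pi$ of $\{1,\dots,g\}$ gives
$$M_a(x)=\sum_\Pi\prod_{B\in\Pi}(-1)^{|B|-1}(|B|-1)!\;p_{\sum_{i\in B}a_i}.$$
Let $q>L$ be prime. The matrix $(x^s)_{1\le s,x\le L}$ is invertible modulo $q$. So, by using each value $1,\dots,L$ between 1 and $q$ times, we can prescribe $p_1,\dots,p_L$ modulo $q$. Choose $p_s\equiv-1$ if $s$ is the sum belonging to an edge, and $p_s\equiv0$ otherwise. Then $M_a(x)$ is congruent to the number of perfect matchings. Chinese remaindering completes the proof. $\square$

A *spider* with legs $a_1,\dots,a_g$ is a root with disjoint paths of $a_1,\dots,a_g$ nodes below it. An *$h$-broom tree* with bunches $a_1,\dots,a_g$ is obtained from a spider with $g$ legs of $h+1$ nodes by attaching $a_i$ leaves to the end of the $i$-th leg. For $h=0$ it has height two.

**Theorem 3.** *Counting the $\mathtt A$-mappings between unlabeled trees $T$ and $U$ is #P-complete in each of the following cases.*

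1. *$\mathtt A$ is one of the five variations, and both trees are $h$-broom trees, for any fixed $h\ge0$.*
2. *$\mathtt A$ is one of the five variations or* Aln*, and $T$ is a spider.*
3. *$\mathtt A$ is* Bot*, and both trees have height three.*

*Proof.* (1) Take $a$ and $x$ as in Lemma 5, and put $L=\sum_ia_i$. Let $T$ have bunches $a_i$, and let $U$ have bunches $x_j$. Group the mappings by the numbers $e_j$ of leaves used in the bunches of $U$. The count is then a symmetric polynomial
$$\sum_ec_e\prod_j\binom{x_j}{e_j},$$
whose coefficients $c_e\ge0$ do not depend on $x$.

The preimages of these leaves form an antichain. So the degree is at most $L$. Since all $a_i\ge2$, degree $L$ requires all leaves of $T$ to be sent to leaves.

Two distinct leaves of $T$ belong to the same bunch exactly when some leaf is not below their LCA. By the Ilst condition, their images then lie in one bunch, and some image lies outside it. The same criterion therefore applies to the images. Hence the bunches of $T$ are sent into pairwise different bunches of $U$.

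Every such assignment of bunches is realized by a top-down mapping. So the homogeneous part of degree $L$ is $\gamma M_a(x)$ for some $\gamma>0$. We extract it by scaling $x$ and interpolating, and find $\gamma$ from $M_a(1,\dots,1)=(p)_g$. Now Lemma 5 applies.

(2) For Lca, Acc, Ilst and Aln, take spiders with legs $a_i$ and $x_j$. Grouping by the numbers of nodes used in the legs of $U$ gives a polynomial of the same form. If the root of $T$ is sent into a leg, then the domain is a chain with fewer than $L$ nodes. So the degree is at most $L$, and degree $L$ requires all non-root nodes to be sent into legs. By the ancestor condition, the legs of $T$ then go into pairwise different legs of $U$. Adding the pair of roots makes any such map LCA-preserving. We conclude as in (1).

For Top, we reduce from counting all matchings of a bipartite graph [20], with biadjacency matrix $X$ having $r$ rows. Let $T$ have legs $2,\dots,r+1$. The number of nonempty top-down mappings between a path with $i+1$ nodes and a tree $W$ is the number of nodes of $W$ of depth at most $i$.

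For a prime $q$, choose $W_j$ with between 1 and $q$ nodes at each depth $1,\dots,r$, so that this number is congruent to $X_{ij}$ for every $i$. Let $U$ have the child subtrees $W_j$. Then $\mathcal K_{\rm Top}(T,U)-1$ is congruent to the number of matchings, and Chinese remaindering applies.

For LcaSg, formula (1) gives
$$\mathcal K_{\rm LcaSg}(T,U)=\mathcal K_{\rm Top}(T,U)+\sum_j\big(\mathcal K_{\rm LcaSg}(T,W_j)-1\big)+\sum_{u\ne\text{root}}\big(\mathcal K_{\rm Top}(T[u],U)-1\big).$$
Each $T[u]$ in the last sum is a path, so that sum is computable in polynomial time. Thus Top reduces to LcaSg.

(3) We count the perfect matchings of a graph $G=(\{1,\dots,r\},E)$ with $r$ even and no isolated vertex. Let $S_g$ be a root with $g$ leaves. For an edge $e=\{g,g'\}$, let $D_e$ be a root with the child subtrees $S_g$ and $S_{g'}$. Let $T$ have the child subtrees $D_e$ for $e\in E$, and let $\ell$ be its number of leaves.

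The child subtrees of $U$ are $y\ge1$ copies of every $D_e$, some further copies of every $S_g$, and at least one leaf. In particular $U\not\cong T$. Suppose that $U$ contains $N_g$ complete subtrees isomorphic to $S_g$ and has $Z$ leaves in all.

A bottom-up mapping is a union of isomorphisms between disjoint complete subtrees. We count by its maximal subtrees. First choose the set $I$ of edges $e$ for which $D_e$ is mapped, and let $i_g$ be the degree of $g$ in $I$. Then map $j_g$ further copies of each $S_g$, and finally map further leaves. The count is
$$\sum_{I,\,(j_g)}y^{|I|}\,H_s(Z)\prod_g\binom{\deg g-i_g}{j_g}(N_g-i_g)_{j_g}\,(g!)^{i_g+j_g},$$
where
$$s=\sum_g g\,(i_g+j_g),\qquad H_s(Z)=\sum_j\binom{\ell-s}{j}(Z-s)_j .$$

Work modulo a prime $q>\ell$. With $U$ of polynomial size, we can prescribe $y$ and $Z$ while keeping every $N_g\equiv0$. The polynomial $H_s$ is monic of degree $\ell-s$, so $H_0,\dots,H_\ell$ form a basis. Interpolation thus yields the coefficient of $y^{r/2}H_\ell(Z)$.

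In this coefficient, $j_g=\deg g-i_g$ for every $g$. The factor $(-i_g)_{j_g}$ vanishes if $i_g=0$. So $I$ covers all vertices with $r/2$ edges, and is a perfect matching. Each perfect matching contributes
$$\prod_g(-1)^{\deg g-1}(\deg g-1)!\,(g!)^{\deg g},$$
which is nonzero modulo $q$. Chinese remaindering completes the proof. $\square$

**Corollary 3.** *Let $\mathcal T$ be a class of unlabeled trees closed under taking connected subtrees, and let $\mathtt A$ be one of the five variations. Counting the $\mathtt A$-mappings between $T\in\mathcal T$ and an arbitrary unlabeled tree takes polynomial time if the diversities of the nodes in $\mathcal T$ are bounded. Otherwise it is #P-hard.*

*Proof.* If all diversities are at most $k$, then $\beta(T)\le n^k$ and Theorem 1 applies.

Suppose that they are unbounded. There are only finitely many unlabeled trees of each size. So $\mathcal T$ has nodes with arbitrarily many, arbitrarily large child subtrees.

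If for every $r$ some node has $r$ child subtrees of height at least $r$, then $\mathcal T$ contains all spiders. Theorem 3(2) applies.

Otherwise there is an $r_0$ such that every node has fewer than $r_0$ child subtrees of height at least $r_0$. Every large enough tree of height below $r_0$ has a node with at least $r$ children. So for each $r$, the pigeonhole principle gives $r$ sibling subtrees having such nodes at a common depth $h<r_0$. One value of $h$ occurs for infinitely many $r$. Then $\mathcal T$ contains all $h$-broom trees, and Theorem 3(1) applies. $\square$

## 6 Conclusion

We have computed the five mapping kernels for unordered trees with $O(nm\beta(T))$ operations. In the settings (S1)–(S3) and under non-uniform ETH, this is optimal up to a polynomial for each individual first tree, and it identifies the tractable classes exactly. With the similarity in the input, the exponent of $\beta(T)$ is optimal under SETH. We have also settled the #P-completeness questions of [9] on unlabeled trees.

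Three restrictions remain. For the top-down and LCA-preserving segmental kernels, the lower bound for individual trees does not cover arbitrary labels on internal nodes. For a fixed similarity function, we classify arbitrary classes only in (S3), and classes closed under connected subtrees only for plain counting. Finally, both dichotomies leave the second tree unrestricted, and we do not determine the boundary when both trees must come from the given class.
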